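# Continuous Newton Method with Simultaneous Inversion: How Many Auxiliary Unknowns Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified continuous Newton method (MCNM) for $n$ equations avoids repeated inversion of the derivative at the price of $n^2$ auxiliary unknowns. We study how far this number can be reduced. The inverse derivative is to be represented exactly by a polynomial of degree less than $d$ in the entries of the derivative, with coefficients locally Lipschitz in the auxiliary unknowns. The least number of unknowns is found within a factor $1+1/\lfloor n/d\rfloor$ for all $1\le d\le n$, and it is asymptotic to $n^2/d$ when $d=o(n)$. For $d=2$ and even $n$ it is exactly $n(n-1)/2$, and exactly $n^2/4$ if the derivative is symmetric positive definite. For even $n$, an explicit system with $n(n-1)/2$ unknowns converges exponentially, for large gain, under the assumptions on the equation made in the convergence theorem for MCNM.

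AMS: 65J15, 65H10, 15A09, 32F10

KEY WORDS: Continuous Newton method, inverse-free method, lower bound, singular values, Levi form.

## 1 Introduction

Let $\varphi$ be a continuously differentiable map from a domain of $\mathbb R^n$ to $\mathbb R^n$. The continuous Newton method (CNM, [7]) looks for a solution of

$$\varphi(x)=0 \tag{1.1}$$

as the limit of a trajectory of $\dot x=-\varphi'(x)^{-1}\varphi(x)$. To avoid inverting $J=\varphi'(x)$ along the trajectory, Airapetyan [1] (see also [2]) replaced CNM by the extended system

$$\dot x=-Y\varphi(x),\qquad \dot Y=-\rho^2(J^TJY+YJJ^T)+2\rho^2J^T. \tag{1.2}$$

In this method (MCNM) the matrix $Y(t)$ follows $J^{-1}$. An earlier discrete process of this kind is due to Ulm [17], and related continuous processes are studied in [14], [15].

System (1.2) has $n^2$ more unknowns than equation (1.1). Some of them can be saved if the first equation is allowed to use $J$. The formula $J^{-1}=(J^TJ)^{-1}J^T$, whose regularized form underlies the method of Ramm and Smirnova [15], is linear in $J$ once the $n(n+1)/2$ independent entries of $(J^TJ)^{-1}$ are known. Cramer's rule needs only the number $1/\det J$, but it has degree $n-1$ in $J$. This suggests considering all methods whose first equation is

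$$\dot x=-F(y,\varphi'(x))\,\varphi(x),\qquad y\in\mathbb R^p, \tag{1.3}$$

where $F(y,J)$ is a polynomial of degree less than $d$ in the entries of $J$ and equals $J^{-1}$ for a suitable $y$.

We show that the least possible $p$ is asymptotic to $n^2/d$ when $d=o(n)$. For $d=2$ and even $n$ we find it exactly. The normal equations turn out not to be optimal, and the minimum is attained by a skew-symmetric analog of them.

The lower bounds for iterative methods that we know from the literature concern other models: stationary linear iterations [4], or first-order oracles with a limited number of stored bits [5]. The closest algebraic results bound the dimension of linear spaces of nilpotent matrices (Gerstenhaber [8]) and of affine spaces of invertible matrices (Meshulam [13]). Inverses of linear spaces of matrices are studied in [10].

In our problem the set of matrices inverted by $F(y,\cdot)$ is a nonlinear variety. If $F$ is built from powers of one preconditioned matrix, its dimension is governed by the classical dimensions of conjugacy classes. A general $F$ may also contain transposes, minors or entrywise products, and the skew-symmetric example shows that it can then do better. We treat all such $F$ by a maximum principle for a function of the singular values. Bounding the dimension of a variety by the signature of a Levi form is a classical device from the theory of $q$-convexity [3]. For logarithms of singular values as coordinates at infinity on $GL_n$, see [12].

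Sect. 2 contains the bounds for the number of unknowns. The reduced systems and their convergence theorems are given in Sect. 3. All theorems are proved in Sect. 4.

## 2 Representations of the Inverse Derivative

We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Throughout, $1\le d\le n$, and the integers $q,l,m$ are defined by

$$n=qd+l,\quad 0\le l<d,\qquad m=n-d+l=2n-d(q+1). \tag{2.1}$$

Thus $q=\lfloor n/d\rfloor$ and $n-d\le m\le n-1$.

**Definition 2.1** *A representation of degree $d$ with $p$ unknowns is a map $F:\mathbb R^p\times\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ such that the entries of $F(y,J)$ are polynomials of degree at most $d-1$ in the entries of $J$, with coefficients locally Lipschitz in $y$.*

*It is exact at $J$ if $JF(y,J)=I$ for some $y$. It is regular at $J$ if, in addition, $F$ is smooth and this $y$ can be chosen so that $\partial_yF(y,J)$ is injective.*

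Here $d$ bounds the degree of the right-hand side of (1.3) in the pair $(\varphi,\varphi')$. For MCNM one has $F(Y,J)=Y$, $d=1$ and $p=n^2$.

Let $p(n,d)$ be the least number of unknowns in a representation of degree $d$ that is exact at every invertible matrix. Let $p_+(n,d)$ be the corresponding number for symmetric positive definite matrices, which is the case of convex minimization.

**Theorem 2.2** *1) For $1\le d\le n$,*

$$q(m+1)\le p(n,d)\le (q+1)m+1, \tag{2.2}$$

$$q\Big(\frac m2+1\Big)\le p_+(n,d)\le (q+2)\frac m2+1. \tag{2.3}$$

*The upper bounds are realized by representations that are regular at all the matrices concerned.*

*2) If $n$ is even, then*

$$p(n,2)=\frac{n(n-1)}2,\qquad p_+(n,2)=\frac{n^2}4. \tag{2.4}$$

The ratio of the two bounds is at most $1+1/q$ in (2.2) and at most $1+2/q$ in (2.3). Hence

$$p(n,d)\sim\frac{n^2}{d},\qquad p_+(n,d)\sim\frac{n^2}{2d}\qquad\text{as } n/d\to\infty .$$

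The bounds coincide for $d=1$ and for $d=n$. Apart from these cases and (2.4), we do not determine the exact values.

With fewer unknowns than the lower bounds, exactness fails at almost every matrix.

**Theorem 2.3** *Let $F$ be a representation of degree $d$ with $p$ unknowns. Then*

*1) the matrices at which $F$ is exact form a set of Hausdorff dimension at most $n^2+p-q(m+1)$;*

*2) the symmetric matrices at which $F$ is exact form a set of Hausdorff dimension at most $n(n+1)/2+p-q(m/2+1)$.*

**Remark 2.4** *a) Suppose that in (1.3) $x(t)\to x^*$, $y(t)$ is bounded, and $\varphi'(x)F(y,\varphi'(x))\to I$ along some sequence of times. Then $F$ is exact at $\varphi'(x^*)$. So Theorem 2.3 applies whatever equation governs $y$, and however $y(0)$ is computed.*

*b) The Lipschitz condition cannot be replaced by continuity, since a Peano curve would give $p=d=1$.*

The source of the lower bounds is the following statement, in which only the growth of the inverse matters. Let $\mathcal M$ be either the space of all complex $n\times n$ matrices, in which case we put $\nu=2$, or the space of complex symmetric ones ($J^T=J$), in which case we put $\nu=1$.

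**Theorem 2.5** *Let $V\subset\mathcal M$ be a nonempty closed algebraic set consisting of invertible matrices. Suppose that for some $C\ge1$*

$$\|J^{-1}\|^2\le C(1+|J|^2)^{d-1}\quad\text{for all } J\in V. \tag{2.5}$$

*Then the codimension of $V$ in $\mathcal M$ is at least $q(\nu m/2+1)$.*

For example, if $n$ is even, no algebraic set of matrices on which inversion is an affine map has larger dimension than the symplectic group.

## 3 CNM with a Reduced Extended System

With a smooth representation $F$ we associate the system

$$\begin{cases}\dot x=-F(y,J)\varphi(x),\\[2pt] \dot y=-\dfrac{\rho^2}{2}\nabla_y\big(|JF(y,J)-I|^2+|F(y,J)J-I|^2\big),\end{cases}\qquad J=\varphi'(x). \tag{3.1}$$

For $F(Y,J)=Y$ this is (1.2). The next theorem shows that the representations of Theorem 2.2, 1) give locally convergent methods with the rate of CNM.

**Theorem 3.1** *Let $F$ be smooth, $\varphi\in C^2$ and $\varphi(x^*)=0$. Suppose that $\varphi'(x^*)F(y^*,\varphi'(x^*))=I$ and that $\partial_yF(y^*,\varphi'(x^*))$ is injective. Then for every $\rho>0$ the equilibrium $(x^*,y^*)$ of (3.1) is exponentially stable, and the solutions starting near it satisfy $|x(t)-x^*|=O(e^{-t})$.*

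Now let $n$ be even. For a square matrix $X$ of order $n/2$ put

$$\Omega_X=\begin{pmatrix}0&X\\-X^T&0\end{pmatrix},\qquad \Omega=\Omega_I .$$

The two values in (2.4) are attained, respectively, by

$$F(S,J)=SJ^T\Omega,\qquad S^T=-S, \tag{3.2}$$

$$F(X,J)=\Omega_XJ\Omega_X^T. \tag{3.3}$$

Representation (3.2) is regular at every invertible $J$, with $S=(J^T\Omega J)^{-1}$. In Sect. 4.3 we show that (3.3) is exact at every symmetric positive definite $J$, and regular if the off-diagonal block of $J$ is invertible.

For (3.2) there is also a semilocal convergence theorem. We update $S$ by the continuous form of the Schulz iteration [16], which preserves skew-symmetry:

$$\begin{cases}\dot x=-SJ^T\Omega\,\varphi(x),& x(0)=x_0,\\ \dot S=\rho^2(S-SJ^T\Omega JS),& S(0)=S_0=-S_0^T,\end{cases}\qquad J=\varphi'(x). \tag{3.4}$$

**Condition A.** *There are positive numbers $r,L,\beta$ and $\epsilon\in(0,1)$ such that*

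*1) $\varphi'$ is Lipschitz with constant $L$ in the open ball $B(x_0,r)$;*

*2) $\varphi'(x)$ is invertible and $\|\varphi'(x)^{-1}\|\le\beta$ in this ball;*

*3) $\|\varphi'(x_0)S_0\varphi'(x_0)^T\Omega-I\|<\epsilon$ and $\dfrac{1+\epsilon}{1-\epsilon}\,\beta|\varphi(x_0)|<r$.*

Put

$$\rho_0=\beta(1+\epsilon)\sqrt{\frac{2L|\varphi(x_0)|}{\epsilon(1-\epsilon)}}.$$

**Theorem 3.2** *Let $n$ be even, let Condition A hold, and let $\rho>\rho_0$. Then*

*1) problem (3.4) has a solution on $[0,\infty)$, along which $x(t)\in B(x_0,r)$ and $\|JSJ^T\Omega-I\|<\epsilon$;*

*2) $x(t)$ tends to a solution $x^*$ of (1.1), $|x(t)-x^*|=O(e^{-t})$, and $SJ^T\Omega\to\varphi'(x^*)^{-1}$.*

**Remark 3.3** *In $\mathbb R^n$, Condition E of [1] implies 1), 2) and $\beta|\varphi(x_0)|<r$. So it implies Condition A for small $\epsilon$ if one takes $S_0=(\varphi'(x_0)^T\Omega\varphi'(x_0))^{-1}$. As in MCNM, a matrix is inverted only at the initial point.*

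**Remark 3.4** *We count unknowns, not arithmetic operations, and the general construction in Sect. 4.3 is patched together from local ones. For $n=qd$, classical deadbeat control (see [11]) gives a single formula with $n^2/d$ unknowns:*

$$F(K,J)=\sum_{j=0}^{d-1}(I-GJ)^jG,\qquad G=I+UK,\quad U=(I_q\ \ 0)^T,\quad K\in\mathbb R^{q\times n}.$$

*Applying it to a vector takes $d-1$ products with $J$. It is exact for almost every $J$. Indeed, put $A=I-J$. Generically $J$ and $(U,AU,\dots,A^{d-1}U)$ are invertible. Choose $Z$ with $ZA^jU=0$ for $j<d-1$ and $ZA^{d-1}U=I_q$, and take $K=ZA^dJ^{-1}$. Then $N=I-GJ=A-UZA^d$ satisfies $ZN^j=ZA^j$ for $j<d$, and $ZN^d=0$. The rows of the matrices $ZA^j$, $j<d$, span $\mathbb R^n$. Hence $N^d=0$ and $FJ=I$.*

## 4 Proofs

### 4.1 Proof of Theorem 2.5

The plan is to maximize on $V$ a function that rewards small singular values and penalizes a large norm. At a maximum point, the number of positive directions of the Levi form cannot exceed the codimension of $V$ (Lemma 4.1). The reward creates many positive directions (Lemma 4.2). Condition (2.5) allows the penalty to be so weak that enough of them remain.

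For a real $C^2$ function $u$ defined near $J_0\in\mathcal M$, the Levi form at $J_0$ is

$$\mathcal L_u(E)=\partial_z\partial_{\bar z}\,u(J_0+zE)\big|_{z=0},\qquad E\in\mathcal M .$$

**Lemma 4.1** *Let $V\subset\mathcal M$ be an irreducible algebraic set of codimension $c$, and let $u|_V$ have a local maximum at $J_0\in V$. If $\mathcal L_u$ is positive definite on a complex subspace $\mathcal N$, then $\dim\mathcal N\le c$.*

**Proof.** Suppose that $\dim\mathcal N>c$. Then every component of $V\cap(J_0+\mathcal N)$ has positive dimension, so this set contains an algebraic curve through $J_0$. A branch of the curve has a nonconstant holomorphic parametrization $\gamma(z)$ with $\gamma(0)=J_0$.

The Levi form of $u$ remains positive definite on $\mathcal N$ near $J_0$, and $\gamma'(z)\in\mathcal N$. Hence the Laplacian of $u\circ\gamma$ is nonnegative near $0$, and positive where $\gamma'\ne0$. By the maximum principle $u\circ\gamma$ cannot have a local maximum at $0$, a contradiction. □

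We number the singular values of an invertible matrix in increasing order, $\sigma_1\le\dots\le\sigma_n$, and put

$$w_i=\max\{q+1-i,0\},\qquad W=\sum_i w_i=\frac{q(q+1)}2,$$

$$f(J)=\sum_{k=1}^q\log\|\wedge^kJ^{-1}\|^2=\sum_{i=1}^q w_i\log\sigma_i^{-2}.$$

Here $\wedge^k$ denotes the matrix of minors of order $k$. The function $f$ need not be smooth where singular values coincide, so we use a minorant.

**Lemma 4.2** *Let $J_0=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, where $0<\sigma_1\le\dots\le\sigma_n$. Near $J_0$ there is a smooth function $\tilde f\le f$ such that $\tilde f(J_0)=f(J_0)$ and*

$$\mathcal L_{\tilde f}(E)\ge\sum_{i<j}\frac{w_i-w_j}{\sigma_j^2}\big(|E_{ij}|^2+|E_{ji}|^2\big). \tag{4.1}$$

**Proof.** Fix $k\le q$. Let $M=\wedge^kJ^{-1}$, let $e=e_1\wedge\dots\wedge e_k$ be the first basis vector, and put

$$f_k(J)=\log\frac{|MM^*e|^2}{|M^*e|^2}\le\log\|M\|^2 .$$

This function is smooth. At $J_0$ the matrix $M$ is diagonal and positive, and $M_{11}$ is a largest entry, so equality holds there.

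For $J=J_0+zE$ write

$$M=M_{11}\begin{pmatrix}1&a^T\\ b&K\end{pmatrix},$$

where $a=za_1+O(z^2)$, $b=zb_1+O(z^2)$ and $K=K_0+O(z)$. Then

$$f_k=\log|M_{11}|^2+\log\Big(1+|a|^2+\frac{|b+K\bar a|^2}{1+|a|^2}\Big)$$

$$=\log|M_{11}|^2+|z|^2|a_1|^2+|zb_1+\bar zK_0\bar a_1|^2+O(|z|^3).$$

The first term is harmonic in $z$. Therefore

$$\mathcal L_{f_k}(E)=|a_1|^2+|b_1|^2+|K_0\bar a_1|^2\ge|a_1|^2+|b_1|^2 .$$

Next, $(J^{-1})_{ij}=\delta_{ij}/\sigma_i-zE_{ij}/(\sigma_i\sigma_j)+O(z^2)$. For $i\le k<j$, consider the minor of $J^{-1}$ with rows $1,\dots,k$ and the same columns, except that column $i$ is replaced by column $j$. Its quotient by $M_{11}$ is $\pm zE_{ij}/\sigma_j+O(z^2)$. So $\pm E_{ij}/\sigma_j$ is a coordinate of $a_1$. In the same way $\pm E_{ji}/\sigma_j$ is a coordinate of $b_1$. Different pairs $(i,j)$ give different coordinates, and thus

$$\mathcal L_{f_k}(E)\ge\sum_{i\le k<j}\frac{|E_{ij}|^2+|E_{ji}|^2}{\sigma_j^2}.$$

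Take $\tilde f=f_1+\dots+f_q$. The number of $k\le q$ with $i\le k<j$ is $w_i-w_j$, which gives (4.1). □

We shall also use the functions $h(J)=\log\det(I+J^*J)$ and $v(J)=\log(R+|J|^2)$, where $R>0$. At the same point $J_0$, direct differentiation gives

$$\mathcal L_h(E)=\operatorname{tr}\big[(I+J_0^*J_0)^{-1}E^*(I+J_0J_0^*)^{-1}E\big]=\sum_{i,j}\frac{|E_{ij}|^2}{(1+\sigma_i^2)(1+\sigma_j^2)}, \tag{4.2}$$

$$\mathcal L_v(E)\le\frac{|E|^2}{R+|J_0|^2}. \tag{4.3}$$

Every invertible matrix in $\mathcal M$ can be brought to the diagonal form of Lemma 4.2 by a map $J\mapsto U_1JU_2$ with unitary $U_1,U_2$. In the symmetric case one can take $U_2=U_1^T$, by the Autonne–Takagi factorization [9]. Such maps are complex linear and preserve $\mathcal M$, $f$, $h$, $v$ and (2.5). So any one chosen point of $V$ may be assumed diagonal.

We turn to the theorem. We may assume that $V$ is irreducible, of codimension $c$. If $V$ is a point, then

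$$c=n\big(\nu(n-1)/2+1\big)\ge q(\nu m/2+1).$$

If $d=1$, the entries of $J^{-1}$ are bounded regular functions on $V$. They are then constant, and $V$ is a point. So let $d\ge2$ and $\dim V\ge1$. In particular, $V$ is unbounded.

*Step 1: the function to be maximized.* Put

$$g=f+\frac{h}{4n},\qquad \theta_0=\limsup_{J\in V,\ |J|\to\infty}\frac{g(J)}{\log|J|^2}.$$

By (2.5), $\theta_0<\infty$. Also $\theta_0\ge0$. Otherwise $g$ would tend to $-\infty$ at infinity and attain its maximum on $V$. At the maximum point the minorant $\tilde f+h/(4n)$ has a Levi form that is positive definite on all of $\mathcal M$, by (4.1) and (4.2). This contradicts Lemma 4.1.

Let $\theta=\theta_0+1/8$. By the definition of $\theta_0$, there is $J_1\in V$ such that $R=|J_1|^2$ satisfies

$$g(J_1)\ge(\theta-\tfrac14)\log R,\qquad R>16n\theta,\qquad \log R>2(\theta\log2+W\log C). \tag{4.4}$$

Since $\theta>\theta_0$, the function

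$$\psi(J)=g(J)-\theta\log(R+|J|^2)$$

tends to $-\infty$ at infinity on $V$. Hence it attains its maximum on $V$ at a point which we may take to be $J_0=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Put $T=R+|J_0|^2$, and let $s$ be the number of indices $i\le q$ with $\sigma_i<1$.

*Step 2: an estimate for $\theta$.* From $\psi(J_0)\ge\psi(J_1)$ and $T\ge R$ we get

$$g(J_0)\ge\theta\log T+(\theta-\tfrac14)\log R-\theta\log(2R)\ge(\theta-\tfrac14)\log T-\theta\log2 .$$

For $i\le s$, condition (2.5) gives $\log\sigma_i^{-2}\le(d-1)\log T+\log C$. For $s<i\le q$ one has $\log\sigma_i^{-2}\le0$. Moreover, $\sum_{i\le s}w_i\le W-(q-s)$ and $h(J_0)\le n\log T$. Therefore

$$g(J_0)\le\big[(d-1)(W-q+s)+\tfrac14\big]\log T+W\log C .$$

These two estimates and the last inequality in (4.4) give $\theta<(d-1)(W-q+s)+1$, that is,

$$\lfloor\theta\rfloor\le(d-1)(W-q+s). \tag{4.5}$$

*Step 3: counting positive directions.* The smooth function $u=\tilde f+h/(4n)-\theta v$ satisfies $u\le\psi$ near $J_0$, with equality at $J_0$. So $u|_V$ has a local maximum at $J_0$. By (4.1)–(4.3),

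$$\mathcal L_u(E)\ge\sum_{i<j}\Big(\frac{w_i-w_j}{\sigma_j^2}-\frac\theta T\Big)\big(|E_{ij}|^2+|E_{ji}|^2\big)+\sum_i\Big(\frac1{4n(1+\sigma_i^2)^2}-\frac\theta T\Big)|E_{ii}|^2 .$$

The coefficient of $|E_{ii}|^2$ is positive for $i\le s$, because $T>16n\theta$.

The coefficient of a pair $i<j$ is positive if $w_i-w_j>\tau_j$, where $\tau_j=\theta\sigma_j^2/T$. For fixed $j$, the nonzero differences $w_i-w_j$ with $i<j$ are the integers $1,2,\dots,\min\{j-1,q\}$, each occurring once. At most $\lfloor\tau_j\rfloor$ of them fail to exceed $\tau_j$. Since $\sum_j\tau_j\le\theta$, the number of pairs with a positive coefficient is at least

$$\sum_{j=1}^n\min\{j-1,q\}-\lfloor\theta\rfloor=nq-W-\lfloor\theta\rfloor\ge nq-dW+(d-1)(q-s).$$

Here (4.5) was used. Note that $nq-dW=qm/2$ by (2.1).

Let $\mathcal N\subset\mathcal M$ consist of the matrices supported on the positions $(i,j)$, $(j,i)$ of these pairs and on the first $s$ diagonal positions. Each pair contributes $\nu$ dimensions, and $\mathcal L_u$ is positive definite on $\mathcal N$. By Lemma 4.1, and since $d\ge2$,

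$$c\ge\frac{\nu qm}2+\nu(d-1)(q-s)+s\ge\frac{\nu qm}2+q .$$

Theorem 2.5 is proved. □

### 4.2 Proof of Theorem 2.3

We treat both statements together. Let $\mathcal M_{\mathbb R}$ be the set of real matrices in $\mathcal M$, and put $\delta=\dim\mathcal M-q(\nu m/2+1)$. Let $\mathcal P$ be the finite-dimensional space of real polynomial maps $B:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ of degree at most $d-1$.

For $B\in\mathcal P$, the algebraic set $\{J\in\mathcal M:JB(J)=I\}$ satisfies (2.5). By Theorem 2.5 its complex dimension is at most $\delta$. Hence the real algebraic set

$$Z=\{(B,J)\in\mathcal P\times\mathcal M_{\mathbb R}:JB(J)=I\}$$

has fibers of real dimension at most $\delta$ over $\mathcal P$.

We apply the $C^1$ cell decomposition theorem [6, Ch. 7] to $Z$, with the coordinates of $B$ listed first. It shows that $Z$ is a finite union of sets

$$\{(B,\Phi(B,\xi)):B\in\Sigma,\ \xi\in(0,1)^j\},$$

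where $\Sigma$ is a $C^1$ submanifold of $\mathcal P$, the map $\Phi$ is $C^1$, and each $\Phi(B,\cdot)$ is an embedding. The bound on the fibers gives $j\le\delta$.

The matrices of $\mathcal M_{\mathbb R}$ at which $F$ is exact are therefore covered by the images of finitely many maps

$$(y,\xi)\mapsto\Phi(F(y,\cdot),\xi).$$

Each of these is locally Lipschitz on a subset of $\mathbb R^{p+j}$. So its image has Hausdorff dimension at most $p+\delta$. □

### 4.3 Proof of Theorem 2.2

The lower bounds follow from Theorem 2.3, since the invertible matrices and the positive definite matrices are open in the respective spaces $\mathcal M_{\mathbb R}$. For the upper bounds we construct a manifold on which inversion is a polynomial, and use the unknowns to move $J$ onto it. The two cases are again treated together.

*The manifold.* Take $d$ distinct positive numbers $a_1,\dots,a_l,b_1,\dots,b_{d-l}$. Let $D=D(b)$ be the block diagonal matrix with blocks $a_iI_{q+1}$ and $b_iI_q$. Consider the matrices

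$$e^{\Xi}D(\tilde b)e^{-\Xi}.$$

Here $\tilde b$ is near $b$ and $\prod\tilde b_i=\prod b_i$. The matrix $\Xi$ is small, has zero diagonal blocks, and is skew-symmetric in the symmetric case.

This parametrization has an injective differential at $(0,b)$, so it defines a submanifold $V\subset\mathcal M_{\mathbb R}$ through $D$. The tangent space $T_DV$ is the sum of two subspaces: all matrices of $\mathcal M_{\mathbb R}$ with zero diagonal blocks, and a space of diagonal matrices of dimension $d-l-1$. In the general case the codimension of $V$ is therefore

$$p=l(q+1)^2+(d-l)q^2-(d-l-1)=(q+1)m+1 .$$

In the symmetric case it is

$$p=l\binom{q+2}2+(d-l)\binom{q+1}2-(d-l-1)=(q+2)\frac m2+1 .$$

*The polynomial.* On $V$ one has

$$\sum_i\tilde b_i^{\,j}=\frac1q\Big(\operatorname{tr}J^j-(q+1)\sum_ia_i^j\Big).$$

By Newton's identities, the $j$-th elementary symmetric function of $\tilde b$ is thus given on $V$ by a polynomial $c_j(J)$ of degree at most $j$. For $j=0$ and $j=d-l$ we take the constants $1$ and $\prod b_i$. Put

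$$P_J(z)=\prod_{i=1}^l(z-a_i)\sum_{j=0}^{d-l}(-1)^jc_j(J)z^{d-l-j}.$$

This polynomial has total degree at most $d$ in $(z,J)$, and $P_J(0)=\pi_0$ is a nonzero constant. Define $B(J)$ by substituting $z=J$ in the polynomial $(\pi_0-P_J(z))/(\pi_0z)$. Then $\deg B\le d-1$ and

$$Q(J):=I-JB(J)=P_J(J)/\pi_0 .$$

For $J\in V$, the polynomial $P_J$ is the minimal polynomial of $J$. Hence $Q=0$ on $V$.

We claim that $\ker Q'(D)=T_DV$. The inclusion $\supset$ is clear. Let $E\in\ker Q'(D)$ be block diagonal. It commutes with $D$, so

$$P_D'(D)E+\dot P(D)=0,$$

where $P_D'$ is the derivative in $z$, and $\dot P$ is the derivative of $J\mapsto P_J$ in the direction $E$. The matrix $P_D'(D)$ is invertible, because the roots of $P_D$ are simple. The polynomial $\dot P$ lies in the span of the polynomials $z^j\prod(z-a_i)$, $1\le j\le d-l-1$. So such $E$ form a space of dimension at most $d-l-1$, and the claim follows.

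*A local representation.* The map $y\mapsto yD+Dy$ is an automorphism of $\mathcal M_{\mathbb R}$. Choose a subspace that it maps onto a complement of $T_DV$, and identify this subspace with $\mathbb R^p$. For $y\in\mathbb R^p$ put $G=I+y$ and

$$F_0(y,J)=G\,B(GJG)\,G .$$

For small $y$,

$$I-JF_0(y,J)=G^{-1}Q(GJG)G .$$

By the implicit function theorem, for each $J$ in a neighborhood $\mathcal U\subset\mathcal M_{\mathbb R}$ of $D$ there is a small $y(J)$, continuous in $J$, with $y(D)=0$ and $GJG\in V$. So $F_0$ is exact on $\mathcal U$. By the claim, $\partial_yF_0(0,D)$ is injective. After shrinking $\mathcal U$, we may assume that $|y(J)|<1$ and that $\partial_yF_0(y(J),J)$ is injective on $\mathcal U$.

*Patching.* Countably many sets $\{J:A_jJC_j\in\mathcal U\}$, with invertible $A_j,C_j$, cover all invertible matrices. In the symmetric case, such sets with $C_j=A_j^T$ cover all positive definite matrices. Let $\chi$ be a smooth function on $\mathbb R^p$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$, and let $y_j=(5j,0,\dots,0)$. Then

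$$F(y,J)=\sum_j\chi(y-y_j)\,C_jF_0(y-y_j,A_jJC_j)A_j$$

is smooth and regular at all these matrices. This proves 1).

*The case $d=2$, $n=2q$.* Here $m=2q-2$, so the lower bounds are $n(n-1)/2$ and $n^2/4$. The first is attained by (3.2).

For the second, split a symmetric positive definite $J$ into blocks $J_{ij}$ of order $q$. The singular value decomposition of $J_{11}^{-1/2}J_{12}J_{22}^{-1/2}$ gives an invertible $P=\operatorname{diag}(P_1,P_2)$ such that

$$\hat J=P^TJP=\begin{pmatrix}I&\Gamma\\ \Gamma&I\end{pmatrix},\qquad\Gamma=\operatorname{diag}(\gamma_i),\quad0\le\gamma_i<1 .$$

For representation (3.3) one has

$$F(P_1XP_2^T,J)=PF(X,\hat J)P^T,\qquad F(X,\hat J)=\begin{pmatrix}XX^T&-X\Gamma X\\-X^T\Gamma X^T&X^TX\end{pmatrix}.$$

The choice $X=(I-\Gamma^2)^{-1/2}$ gives $F(X,\hat J)=\hat J^{-1}$, and hence $F(P_1XP_2^T,J)=J^{-1}$. This proves 2).

At this $X$, the derivative of $X\Gamma X$ multiplies the $(i,j)$ entry of the increment by $\gamma_iX_{ii}+\gamma_jX_{jj}$. These numbers are positive if $J_{12}$ is invertible, which gives the regularity stated in Sect. 3. □

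### 4.4 Proofs of Theorems 3.1, 3.2

In both proofs put $\lambda=\varphi(x)$ and $\Lambda=JF-I$. Then $\dot\lambda=-(I+\Lambda)\lambda$, and so

$$|\lambda(t)|\le|\lambda(0)|\exp\Big(-t+\int_0^t\|\Lambda(\tau)\|\,d\tau\Big). \tag{4.6}$$

**Proof of Theorem 3.1.** Since $\varphi(x^*)=0$, the linearization of (3.1) at $(x^*,y^*)$ is block triangular. Its first diagonal block is $-I$. The second is symmetric, with quadratic form

$$\eta\mapsto-\rho^2\big(|J\,\partial_yF[\eta]|^2+|\partial_yF[\eta]\,J|^2\big),$$

which is negative definite. Hence the equilibrium is exponentially stable, and $\Lambda(t)$ decays exponentially along nearby solutions. By (4.6), $|\lambda(t)|=O(e^{-t})$. Since $\varphi'(x^*)$ is invertible, the same estimate holds for $|x(t)-x^*|$. □

**Proof of Theorem 3.2.** Now $F=SJ^T\Omega$. Put $M=I+\Lambda=JSJ^T\Omega$. Let $[0,t_1)$ be the maximal interval on which the solution exists, $x\in B(x_0,r)$ and $\|\Lambda\|<\epsilon$.

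On this interval $\dot x=-J^{-1}M\lambda$, so (4.6) gives

$$|\dot x(t)|\le\beta(1+\epsilon)|\lambda(t)|\le\beta(1+\epsilon)|\varphi(x_0)|e^{-(1-\epsilon)t}. \tag{4.7}$$

By 3) of Condition A, $x(t)$ stays in a closed ball about $x_0$ of radius less than $r$.

The function $J(t)$ is Lipschitz, and $\|\dot J\|\le L|\dot x|$ almost everywhere. From (3.4), $J\dot SJ^T\Omega=\rho^2(M-M^2)$. Therefore, almost everywhere,

$$\dot\Lambda=-\rho^2\Lambda-\rho^2\Lambda^2+\Delta,\qquad \Delta=\dot JJ^{-1}M+M\Omega^T(\dot JJ^{-1})^T\Omega .$$

By (4.7) and the definition of $\rho_0$,

$$\|\Delta(t)\|\le2(1+\epsilon)\beta L|\dot x|\le\rho_0^2\,\epsilon(1-\epsilon)e^{-(1-\epsilon)t}.$$

Variation of constants gives

$$\|\Lambda(t)\|\le e^{-\rho^2t}\|\Lambda(0)\|+\int_0^te^{-\rho^2(t-\tau)}\big(\rho^2\epsilon\|\Lambda(\tau)\|+\|\Delta(\tau)\|\big)d\tau. \tag{4.8}$$

It follows that

$$\|\Lambda(t)\|\le\max\big\{\|\Lambda(0)\|,\ \epsilon^2+\epsilon(1-\epsilon)\rho_0^2/\rho^2\big\}<\epsilon .$$

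Also $S=J^{-1}M\Omega^T(J^T)^{-1}$ is bounded. Thus the solution stays in a compact subset of the open set that defines $t_1$. So $t_1=\infty$, which proves 1).

By (4.7), $x(t)$ has a limit $x^*\in B(x_0,r)$, and $\varphi(x^*)=0$. Integrating (4.8), we get for all $t$

$$(1-\epsilon)\int_0^t\|\Lambda\|\,d\tau\le\rho^{-2}\Big(\|\Lambda(0)\|+\int_0^\infty\|\Delta\|\,d\tau\Big)<\infty .$$

Now (4.6) and the first inequality in (4.7) give $|\dot x|=O(e^{-t})$, and hence $|x(t)-x^*|=O(e^{-t})$. Finally, $\Lambda$ is integrable and has a bounded derivative, so $\Lambda(t)\to0$. Thus $SJ^T\Omega=J^{-1}(I+\Lambda)\to\varphi'(x^*)^{-1}$. □
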